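\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\H{\mathbb{H}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}
\def\Sine{\mathrm{Sine}}

\newtheorem{Th}{Theorem}
\newtheorem{Lemme}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Local Equilibrium for Mutually Repelling Brownian Particles\\ at Arbitrary Coupling Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Summary.} Consider finitely many Brownian particles on the line, with electrostatic repulsion of any strength $\beta>0$ and any deterministic initial positions. Near a bulk point they are close in law to the $\Sine_\beta$ process as soon as one explicit quantity is large, whatever the number of particles. At a nondegenerate bulk point this quantity is comparable to the time, measured in units of the squared mean spacing, and its divergence is also necessary.}

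\section{Introduction}

Take two neighbouring charges on the line and add a third one of the same sign, to their left or to their right. It pushes the nearer charge harder than the farther one, so it tends to shorten the gap between them. C\'epa and L\'epingle met this negative term in \cite{CL3}, where they ruled out multiple collisions by following blocks of consecutive particles. There it had to be bounded. Here its sign will be the main tool.

On a filtered probability space $(\Omega,\F,(\F_t),\P)$ carrying independent Brownian motions $B^k$, we consider for $\lambda>0$ Dyson's system
\begin{equation}\label{dyson}
dX^k_t\;=\;dB^k_t+\lambda\sum_{j\neq k}\frac{dt}{X^k_t-X^j_t}\,,\qquad X^1_t\le\cdots\le X^N_t\,,\qquad X^k_0=x_k\,,
\end{equation}
and we put $\beta=2\lambda$. By \cite{CL1} there is a unique strong solution, and $1/(X^k-X^j)$ is locally integrable in time. The particles collide when $\beta<1$ \cite{CL2}.

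Dyson \cite{Dy} predicted that such a gas reaches local equilibrium on the time scale of the squared spacing, long before its density has settled. The equilibrium is the point process $\Sine_\beta$ of Valk\'o and Vir\'ag \cite{VV}, which we normalize to have unit intensity. To describe the result, define on the upper half-plane $\H$
\[
m_0(z)=\sum_{k}\frac1{x_k-z}\,,\qquad \Phi_t(z)=z-\lambda t\,m_0(z)\,.
\]
A real number $E$ is a \emph{bulk point} at time $t>0$ if $E=\Phi_t(\omega)$ for some $\omega\in\H$. We then set
\begin{equation}\label{theta}
\rho=\frac1\pi\Im m_0(\omega)\,,\qquad \kappa=|\Phi_t'(\omega)|\in(0,2]\,,\qquad \theta=\kappa\,t\rho^2\,.
\end{equation}
By \cite{Bi}, $\omega$ is unique and $\rho$ is the particle density at $E$ predicted by free convolution. The factor $\kappa$ is small near an edge or a cusp of that density.

We prove in Theorem \ref{main} that for every fixed $\beta>0$ and deterministic initial positions,
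\[
\theta\to\infty\qquad\Longrightarrow\qquad \sum_k\delta_{\rho(X^k_t-E)}\to\Sine_\beta\quad\mbox{in law.}
\]
Nothing else is assumed about $N$ or the $x_k$, and there is no averaging over $E$. Conversely, this convergence forces $t\rho^2\to\infty$ (Theorem \ref{converse}). So where $\kappa$ is bounded below, Dyson's time scale is exactly right. The factor $\kappa$ also gives the expected range near an edge: if all the $x_k$ vanish, $\theta$ is comparable to the predicted number of particles between $E$ and the nearer edge. We do not prove that $\theta\to\infty$ is necessary when $\kappa\to0$.

Local relaxation has been much studied because of its role in the universality of random matrices. The local relaxation flow appeared in \cite{ESY}, deterministic initial data were treated in \cite{LY}, and convergence at a fixed point $E$ was obtained in \cite{BEYY} and \cite{LSY}; see \cite{Bo} for rates. These works need $\beta\ge1$, regularity of the initial data over a range of scales, and $t\rho^2\ge N^\varepsilon$. For $\beta=2$ there are determinantal formulas \cite{Jo}, \cite{CNV}, which also give the relaxation of infinite systems \cite{KT}, \cite{AL}. For all $\beta>0$, ergodicity of the infinite equilibrium dynamics is proved in \cite{AS}, and relaxation at the edge is studied in \cite{HXX}. To our knowledge, bulk relaxation from general deterministic data was not known for $\beta<1$, and the condition $t\rho^2\to\infty$ is new for $\beta=1$ as well. Since $N$ plays no part, the result passes to infinite systems (Section 6).

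Several ingredients are borrowed. The monotonicity of the gaps was found by Tsai \cite{Ts} for $\beta\ge1$ and used by him to construct infinite systems. Driving two Dyson systems by the same noise comes from \cite{BEYY}, and the resulting energy estimate is of the kind used in \cite{FS}. Estimates along characteristics come from \cite{HL}, \cite{Bo} and, for random characteristics, \cite{SW}. A Gaussian term of logarithmic variance is already central in \cite{BEYY} and \cite{LSY}. The new step is to dominate two systems by a single isolated block, whose gaps are the larger of theirs. The differences then have a sign, so a first moment controls them. This replaces the parabolic regularity theory of earlier proofs, and collisions cause it no trouble.

\section{A block is compressed by its neighbours}

It is convenient to allow a constant drift and arbitrary labels. From now on a \emph{system} is an ordered solution of
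\begin{equation}\label{sys}
dX^k_s\;=\;dB^k_s+\lambda\Big(\alpha+\sum_{j\in J,\,j\ne k}\frac1{X^k_s-X^j_s}\Big)ds\,,\qquad k\in J\,.
\end{equation}
The finite interval $J\subset\Z$, the real number $\alpha$ and the initial positions are $\F_0$-measurable. We write $g^X_k=X^{k+1}-X^k$ for the gaps. They are all positive at almost every time. Constants $c$ and $C$ may change from line to line, and never depend on the number of particles.

\begin{Lemme}\label{compare}
Let $X$ and $W$ be systems driven by the same Brownian motions, with label sets $J$ and $I\subset J$. If $g^X_k\le g^W_k$ at time $0$ for all gaps of $W$, then this holds at all times.
\end{Lemme}

\begin{proof}
A particle $l\notin\{k,k+1\}$ contributes
\begin{equation}\label{sign}
-\,\frac{\lambda\,g_k^X}{(X^k-X^l)(X^{k+1}-X^l)}\;\le\;0
\end{equation}
to the drift of $g^X_k$. Let $A_k(g)$ be the drift of the $k$-th gap due to the particles of $I$ alone, as a function of the gaps of $I$. By \eqref{sign}, $\partial A_k/\partial g_l\ge0$ for $l\ne k$. The sum $\sum_kA_k$ is the drift of the length of the block. It is a sum of terms $\lambda/|X^i-X^j|$, so $\sum_k\partial A_k/\partial g_l\le0$.

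The vector $v=g^X-g^W$ is absolutely continuous. At almost every time $\dot v\le A(g^X)-A(g^W)=Qv$, where $Q$ is an average of Jacobian matrices of $A$. With $S=\{k:v_k>0\}$,
\[
\frac d{ds}\sum_kv_k^+\;\le\;\sum_l v_l\sum_{k\in S}Q_{kl}\;\le\;0\,,
\]
because the inner sum is nonpositive for $l\in S$ and nonnegative for $l\notin S$.
\end{proof}

Taking $I=\{k,k+1\}$, we see that each gap is at most $\sqrt2$ times a Bessel process of dimension $2\lambda+1$. This is the two-particle case of the Bessel process in \cite{CL3}.

We shall also use the following identity. If $Y$ and $Z$ have the same labels, the same $\alpha$ and the same noise, then $\delta=Y-Z$ is absolutely continuous and
\begin{equation}\label{energy}
\frac d{ds}\sum_k(\delta^k)^2\;=\;-2\lambda\sum_{j<k}\frac{(\delta^k-\delta^j)^2}{(Y^k-Y^j)(Z^k-Z^j)}\,.
\end{equation}

\section{Estimates along characteristics}

For a system \eqref{sys} and $w=x+i\eta\in\H$, let
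\[
m_s(w)=\sum_k\frac1{X^k_s-w}-\alpha\,,\qquad
F_s(w)=\min J-1-\frac1\pi\Big(\sum_k\arg(X^k_s-w)+\alpha\eta\Big)\,,
\]
with arguments in $(-\pi,0)$. We keep the notation $\Phi_s(z)=z-\lambda s\,m_0(z)$. The function $F_s$ is a harmonic extension of the label: its boundary value on $(X^k_s,X^{k+1}_s)$ is $k$, and
\begin{equation}\label{grad}
\pi\,\partial_xF_s=\Im m_s\,,\qquad \pi\,\partial_\eta F_s=\Re m_s\,.
\end{equation}
Since $|m_s'(w)|\le\sum_k|X^k_s-w|^{-2}=\Im m_s(w)/\eta$, we have
\begin{equation}\label{pick}
|m_s(w')-m_s(w)|\le C\,\frac{|w'-w|}{\eta}\,\Im m_s(w)\qquad\mbox{if }|w'-w|\le\eta/2\,.
\end{equation}

Apply It\^o's formula to $\sum_k(X^k-w)^{-1}$ and $\sum_k\log(X^k-w)$, and symmetrize the double sums. The drift of $m_s(w)$ is $\lambda m_sm_s'+\frac{1-\lambda}2m_s''$, and that of $F_s(w)$ is $\frac1{2\pi}\Im(\lambda m_s^2+(1-\lambda)m_s')$. Along an $\F_0$-measurable line $w_s=w_0-\lambda\mu s$ in $\H$, with $e_s=m_s(w_s)-\mu$, this gives
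\begin{align}
de_s&=-\sum_k\frac{dB^k_s}{(X^k_s-w_s)^2}+\Big(\lambda e_s\,m_s'(w_s)+\frac{1-\lambda}2\,m_s''(w_s)\Big)ds\,,\label{itom}\\
dF_s(w_s)&=-\sum_kp(w_s,X^k_s)\,dB^k_s+\frac1{2\pi}\Im\Big(\lambda e_s^2+(1-\lambda)m_s'(w_s)-\lambda\mu^2\Big)ds\,,\label{itoF}
\end{align}
where $p(w,y)=\pi^{-1}\Im\,(y-w)^{-1}$ is the Poisson kernel.

Our systems will depend on an integer $K\to\infty$, and we put
\[
L=K^{14}\,,\qquad n=K^{16}\,,\qquad b=\pi\lambda\,.
\]
An event holds \emph{with high probability} if it fails with probability $O(K^{-D})$ for every $D$. We write $U\prec V$, or $U=O_\prec(V)$, if for every $a>0$ we have $|U|\le K^aV$ with high probability. When parameters are present, the inequality must hold for all their values simultaneously. By the exponential martingale inequality, a continuous local martingale started at $0$ whose bracket is $O_\prec(V^2)$, with $V$ deterministic, is $O_\prec(V)$.

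\begin{Prop}\label{local}
Fix $a,C>0$. For any system, for all $z\in\H$ with $|z|\le K^C$ and $|m_0(z)-i\pi|\le1$, and all $s\ge0$ such that $\eta=\Im\Phi_s(z)\ge K^a$,
\[
m_s(\Phi_s(z))-m_0(z)\prec\frac1\eta\,,\qquad
F_s(\Phi_s(z))-F_0(z)+\frac{\lambda s}{2\pi}\Im\big(m_0(z)^2\big)\prec1\,.
\]
\end{Prop}

\begin{proof}
i) First fix $z$, under the weaker conditions $|z|\le2K^C$, $|m_0(z)-i\pi|\le2$ and $\eta\ge K^a/2$. Let $\varphi$ solve $\dot\varphi_s=-\lambda m_s(\varphi_s)$ with $\varphi_0=z$, and put $y_s=\Im\varphi_s$. Then
\[
d\big(m_s(\varphi_s)\big)=-\sum_k\frac{dB^k_s}{(X^k_s-\varphi_s)^2}+(1-\lambda)\sum_k\frac{ds}{(X^k_s-\varphi_s)^3}\,.
\]
Since $\dot y=-\lambda y\sum_k|X^k-\varphi|^{-2}$, we have $\sum_k|X^k-\varphi|^{-j}ds\le|dy|/(\lambda y^{j-1})$ for $j\ge2$. Until $y_s$ reaches a level $y$, the martingale therefore has bracket at most $C/y^2$, and the drift contributes at most $C/y$. Let $A=K^{a'}$ with $0<a'<a/2$. Using the $O(\log K)$ dyadic levels, we get with high probability
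\[
|m_s(\varphi_s)-m_0(z)|\le A/y_s\qquad\mbox{as long as }y_s\ge1\,.
\]

ii) As long as $y_s\ge A$ we have $\Im m_s(\varphi_s)\ge\pi-3$. Hence $ds\le C|dy|$ and
\[
|\varphi_s-\Phi_s(z)|\le\lambda\int_0^s\frac{A\,du}{y_u}\le CA\log K\,.
\]
This is $o(K^a)$, so $y_s$ stays comparable to $\eta$ as long as $\eta\ge K^a/2$. By \eqref{pick}, $|m_s(\Phi_s(z))-m_0(z)|\le CA(\log K)/\eta$. This is the first estimate, since $a'$ is arbitrarily small.

iii) Take $w_s=\Phi_s(z)$ and $\mu=m_0(z)$ in \eqref{itoF}. With high probability $\sum_kp(w_s,X^k_s)^2$, $|e_s|^2$ and $|m_s'(w_s)|$ are at most $C/\eta$. Their time integrals are $O(\log K)$, which gives the second estimate.

iv) Apply this to the points of a grid of mesh $K^{-C'}$, with $C'$ large. By \eqref{grad} and \eqref{pick}, and because $s=O(K^C)$, the estimates extend to all $z$ in the statement.
\end{proof}

The next lemma recovers the particles from $m$ and $F$. Its proof is deterministic, so it may be used at all times simultaneously.

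\begin{Lemme}\label{count}
Let $K\le H\le K^C$, let $x_*$ be real, and let $\mathcal R=\{w:|\Re w-x_*|\le H,\ 0<\Im w\le H\}$. Assume that for each $a>0$ we have $m(w)-i\pi\prec1/\Im w$ on $\mathcal R\cap\{\Im w\ge K^a\}$. If $F(w)-\Re w+x_*\prec1$ at one point of $\mathcal R$, then this holds on all of $\mathcal R$. Moreover, the labels $|k|\le H/2$ are present with high probability, and $X^k-x_*-k\prec1$ for these labels.
\end{Lemme}

\begin{proof}
Integrate \eqref{grad} along vertical segments and along the top side of $\mathcal R$. This shows that the oscillation of $F(w)-\Re w$ above the height $y=K^a$ is $O_\prec(1)$. For real $u$,
\[
\int_0^y\Big|\frac u{u^2+\eta^2}-\frac u{u^2+y^2}\Big|\,d\eta\le\frac{Cy^2}{u^2+y^2}\,.
\]
Summing over $u=X^k-x$ gives $|F(x+i\eta)-F(x+iy)|\le Cy|m(x+iy)|$ for $0<\eta\le y$, and the right side is $O(K^a)$ with high probability. As $a$ is arbitrary, the first assertion follows. The others are read from the boundary values of $F$.
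\end{proof}

For $T\in[L/2,L]$, possibly random, we call a configuration \emph{$T$-flat} if
\begin{equation}\label{flat}
m(z)-i\pi\prec K^{-2}\quad\mbox{for }|z-ibT|\le bT/2\,,\qquad F(ibT)\prec LK^{-2}\,.
\end{equation}
After a time $T$, the density seen from particle $0$ on the scale $K$ has fluctuations of order $1/K$. The point of the next statement is that they are centred to a much higher accuracy.

\begin{Prop}\label{mean}
Let $T\in[L/2,L]$ be $\F_0$-measurable and let $X_0$ be $T$-flat. Then $X^k_T-X^0_T-k\prec1$ for $|k|\le2K$. Moreover there is a random variable $\xi$, with $\E\xi=0$ and $\E\xi^2\le1$, such that
\[
\sum_k\frac K{(X^k_T-X^0_T)^2+K^2}\;=\;\pi+\xi+O_\prec(K^{-2})\,.
\]
\end{Prop}

\begin{proof}
We work on the $\F_0$-measurable event where the two quantities in \eqref{flat} are bounded by $1/K$ and $L/K$. It has high probability, and outside it we put $\xi=0$.

i) On the disc in \eqref{flat} we have $\Phi_s(z)=z-ibs+O_\prec(LK^{-2})$ for $s\le T$. By Rouch\'e's theorem, each $w$ with $|w-ib(T-s)|\le bT/3$ has a unique preimage in that disc, which depends continuously on $w$. Proposition \ref{local} gives, for each $a>0$,
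\begin{equation}\label{later}
m_s(w)-i\pi\prec K^{-2}+\frac1{\Im w}\qquad\mbox{if }|w-ib(T-s)|\le bT/3\,,\quad\Im w\ge K^a\,.
\end{equation}

ii) For real $|x|\le bT/8$, let $z(x)=\Phi_T^{-1}(x+iK)=x+ibT+O_\prec(LK^{-2})$. The continuous function
\[
x\longmapsto F_0(z(x))-\frac{\lambda T}{2\pi}\Im\big(m_0(z(x))^2\big)
\]
equals $x+O_\prec(LK^{-2})$, by \eqref{grad} and \eqref{flat}. Let $x_*$ be its smallest zero. It is $\F_0$-measurable and $x_*\prec LK^{-2}$. By Proposition \ref{local}, $F_T(x_*+iK)\prec1$. Now \eqref{later} and Lemma \ref{count}, with $H=4K$, give $X^k_T-x_*-k\prec1$ for $|k|\le2K$.

iii) Use \eqref{itom} along $w_s=\Phi_s(z(x_*))$, whose height $\eta$ decreases to $K$ at a speed close to $b$. We have $e_s\prec1/\eta$ by Proposition \ref{local}. By \eqref{later} and Cauchy's estimate on a disc of radius $\eta/4$,
\[
m_s'(w_s)\prec\frac1{K\eta}\,,\qquad m_s''(w_s)\prec\frac1{K\eta^2}\,.
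\]
The drift in \eqref{itom} thus contributes $O_\prec(K^{-2})$. The bracket of the martingale is $O(K^{-2})$ with high probability. Let $\xi$ be the value at time $T$ of the imaginary part of this martingale, stopped if its bracket reaches $1$. Then
\[
\Im m_T(x_*+iK)=\pi+\xi+O_\prec(K^{-2})\,.
\]
Finally $m_T'\prec K^{-2}$ within distance $K/4$ of $x_*+iK$, and $X^0_T-x_*\prec1$. So we may replace $x_*$ by $X^0_T$.
\end{proof}

\section{The gaps forget their initial values}

Let $Z$ be the system with labels $|k|\le n$, with $\alpha=0$ and with $Z^k_0=k$. It is a function of the noise alone.

\begin{Th}\label{gaps}
Let $X$ be a system driven by the same Brownian motions as $Z$. Assume that $X_0$ is $L$-flat, that the labels $|k|\le n$ are present with high probability, and that $X^k_0-k\prec1$ for these labels. Then, with probability tending to $1$,
\[
\max_{|k|\le K}\big|(X^k_L-X^0_L)-(Z^k_L-Z^0_L)\big|\le K^{-3/4}\,.
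\]
\end{Th}

\begin{proof}
i) \emph{The system $Z$ stays flat.} For $|z|\le CL$ and $\Im z\ge cL$,
\[
m^Z_0(z)=-\pi\cot\pi z+O(L/n)=i\pi+O(K^{-2})\,.
\]
By symmetry $F^Z_0=-1/2$ on the imaginary axis, so $F_0^Z(z)=\Re z+O(LK^{-2})$ in the same region. Let $s\le L/2$ and $T=L-s$. By Rouch\'e's theorem, each $w$ with $|w-ibT|\le bT/2$ equals $\Phi^Z_s(z)$ for some $z=w+ibs+O(LK^{-2})$. Proposition \ref{local} shows that $Z_s$ is $(L-s)$-flat, simultaneously for all $s\le L/2$.

ii) \emph{A time at which the gaps are close on average.} Let $Y$ be the block $|k|\le n$ of $X$ left to itself: it has $\alpha=0$, the same noise, and $Y^k_0=X^k_0$. By Lemma \ref{compare}, $g^X_k\le g^Y_k$ at all times. The comparison with a Bessel process gives $g^Y_k\prec\sqrt L$ on $[0,L]$. Put
\[
D=\sum_{|k|\le n}(Y^k_0-Z^k_0)^2\prec n\,,\qquad
\mathcal E_s=\sum_{k=-n}^{n-1}\frac{(g^Y_k(s)-g^Z_k(s))^2}{(g^Y_k(s)+1/n)(g^Z_k(s)+1/n)}\,.
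\]
The process $\mathcal E$ is continuous, and $2\lambda\int_0^{L/2}\mathcal E_s\,ds\le D$ by \eqref{energy}. Hence the stopping time
\[
\tau=\inf\{s:\mathcal E_s\le D/(\lambda L)\}
\]
satisfies $\tau\le L/2$ and $\mathcal E_\tau\prec n/L=K^2$.

iii) \emph{A block that dominates both systems.} Let $k_0$ label a particle of $Z_\tau$ closest to the origin. Define $u$ by
\[
u_{k_0}=0\,,\qquad u_{k+1}-u_k=\big(g^Y_k(\tau)-g^Z_k(\tau)\big)^+\,.
\]
Let $W$ be the system with labels $|k|\le n$, with $\alpha=0$ and the same noise, started at time $\tau$ from $W^k_\tau=Z^k_\tau+u_k$. Its initial gaps are $\max(g^Y_k,g^Z_k)$. By Lemma \ref{compare}, its gaps dominate those of $X$ and those of $Z$ from time $\tau$ on.

We claim that $W_\tau$ is $T$-flat for $T=L-\tau$. Since $|Z^k_\tau-Z^{k_0}_\tau|\le2|Z^k_\tau|$, the Cauchy--Schwarz inequality gives
\[
u_k^2\;\le\;\mathcal E_\tau\,\max_j\big(g^Y_j(\tau)+1/n\big)\,\big(2|Z^k_\tau|+2\big)\;\prec\;K^9\big(|Z^k_\tau|+1\big)\,.
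\]
Let $|w-ibT|\le bT/2$. Then $|Z^k_\tau|+L\le C|Z^k_\tau-w|$. So $u_k\prec K^{9/2}|Z^k_\tau-w|^{1/2}$, which is much smaller than $|Z^k_\tau-w|$. By step i), $\sum_k|Z^k_\tau-w|^{-2}\prec1/L$. H\"older's inequality now yields
\[
|m^W_\tau(w)-m^Z_\tau(w)|+\frac{|F^W_\tau(w)-F^Z_\tau(w)|}L
\prec K^{9/2}\sum_k|Z^k_\tau-w|^{-3/2}\prec K^{9/2}\,n^{1/4}L^{-3/4}=K^{-2}\,.
\]
Together with step i), this proves the claim.

iv) \emph{The first moment.} Apply Proposition \ref{mean} to $X$ and $Z$ from time $0$, and to $W$ from time $\tau$. We obtain centred variables $\xi_X$, $\xi_Z$, $\xi_W$. Let $V$ be either $X$ or $Z$, let $f(x)=K/(x^2+K^2)$, and put
\[
\Delta=\sum_{|k|\le n}\Big(f(V^k_L-V^0_L)-f(W^k_L-W^0_L)\Big)\,.
\]
Every term is nonnegative, by domination. Adding the terms $f(V^k_L-V^0_L)$ with $|k|>n$, if there are any, we get
\[
0\le\Delta\le\xi_V-\xi_W+O_\prec(K^{-2})\,.
\]
The variable $\xi_V-\xi_W$ is bounded in $L^2$, so its negative part has expectation $O(K^{-2+a})$ for every $a>0$. It is centred, so its positive part has the same expectation. By Markov's inequality, $\Delta\le K^{-15/8}$ with probability tending to $1$.

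The sequence $d_k=(W^k_L-W^0_L)-(V^k_L-V^0_L)$ is nondecreasing and $d_0=0$. For $K\le k\le2K$ both distances are $k+O_\prec(1)$, so the $k$-th term of $\Delta$ is at least $c\,d_k/K^2\ge c\,d_K/K^2$. Hence $d_K\le CK\Delta$, and in the same way $-d_{-K}\le CK\Delta$. Thus $|d_k|\le CK^{-7/8}$ for all $|k|\le K$, with probability tending to $1$. It remains to combine the cases $V=X$ and $V=Z$.
\end{proof}

\section{Local equilibrium and its time scale}

Point processes are given the vague topology. We need two known facts.

(a) If all the $x_k$ vanish, $X_t$ has density proportional to $\prod_{j<k}(y_k-y_j)^\beta e^{-|y|^2/2t}$ on ordered configurations (see \cite{RV}, \cite{De}). As $N\to\infty$, this Gaussian $\beta$-ensemble, rescaled to unit density at the origin, converges in law to $\Sine_\beta$ \cite{VV}.

(b) $\Sine_\beta$ is translation invariant \cite{VV}. The number of its points in $(0,x]$, minus $x$ and divided by $\sqrt{\log x}$, converges in law to a nondegenerate Gaussian as $x\to\infty$ \cite{KVV}.

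\begin{Th}\label{main}
Fix $\lambda>0$. Consider any sequence of systems \eqref{dyson} with deterministic initial positions, of times $t>0$ and of bulk points $E$. Define $\rho$ and $\theta$ by \eqref{theta}. If $\theta\to\infty$, then $\sum_k\delta_{\rho(X^k_t-E)}$ converges in law to $\Sine_\beta$.
\end{Th}

\begin{proof}
The statement is unchanged by Brownian scaling and by translation. It is also unchanged by adding the drift $\lambda\alpha$, which replaces $m_0$ by $m_0-\alpha$ and $E$ by $E+\lambda\alpha t$. We may thus work with a system \eqref{sys} such that
\[
\rho=1\,,\qquad E=0\,,\qquad\omega=ibt\,,\qquad m_0(\omega)=i\pi\,.
\]
Then $\theta=\kappa t$ and $t\to\infty$. In steps i) to iv) we assume that $\kappa\ge\kappa_0$ for some fixed $\kappa_0>0$. We choose $K\to\infty$ such that $L^6\le t\le L^7$, and put $t_0=t-L^2$.

\medskip
i) \emph{The particles are close to a lattice.} For $s\in[t_0,t]$ we have $|\Phi_s(\omega)|\le bL^2$ and $|\Phi_s'(\omega)|\ge\kappa_0/2$. Within distance $bt/2$ of $\omega$, both $m_0'$ and $\Phi_s''$ are $O(1/t)$. By Rouch\'e's theorem, each $w$ with $|w|\le3L^3$ equals $\Phi_s(z)$ for some $z=\omega+O(L^3)$, and then $m_0(z)=i\pi+O(L^{-3})$. Proposition \ref{local} gives, for each $a>0$,
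\begin{equation}\label{meso}
m_s(w)-i\pi\prec\frac1{\Im w}\qquad\mbox{for }s\in[t_0,t]\,,\quad|w|\le3L^3\,,\quad\Im w\ge K^a\,.
\end{equation}

Let $h=\sqrt K$ and $w_s=i(h+b(t-s))$. Shift the labels by an $\F_{t_0}$-measurable integer so that $U=-F_{t_0}(w_{t_0})$ satisfies $|U|\le1$. After time $t_0$, the increments of the relabelled $B^k$ are again independent Brownian motions, independent of $\F_{t_0}$. We complete them to such a family indexed by $\Z$.

By \eqref{meso} and Cauchy's estimate, the drift in \eqref{itoF}, with $\mu=i\pi$, is $O_\prec((\Im w_s)^{-2})$. Therefore
\begin{equation}\label{height}
F_s(w_s)=-U-\sum_k\int_{t_0}^sp(w_u,X^k_u)\,dB^k_u+O_\prec(1/h)\,.
\end{equation}
The martingale has bracket $O_\prec(1)$. Lemma \ref{count}, with $H=2L^3$, gives for all $s\in[t_0,t]$
\begin{equation}\label{rigid}
F_s(w)-\Re w\prec1\quad(|w|\le2L^3)\,,\qquad X^k_s-k\prec1\quad(|k|\le L^3)\,.
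\end{equation}
In particular Theorem \ref{gaps} applies on $[t-L,t]$. Start $Z$ at time $t-L$ and write $\zeta_k=Z^k_t-Z^0_t$. With probability tending to $1$,
\begin{equation}\label{close}
\max_{|k|\le K}|X^k_t-X^0_t-\zeta_k|\le K^{-3/4}\,.
\end{equation}

\medskip
ii) \emph{A Gaussian term.} In \eqref{height} we replace $X^k_u$ by $k$ for $|k|\le L^3$, and we drop the other labels. By \eqref{rigid}, the first change is a martingale with bracket
\[
O_\prec\Big(\int_{t_0}^t\sum_k|k-w_u|^{-4}du\Big)=O_\prec(h^{-2})\,.
\]
For the second, with high probability $p(w_u,X^k_u)\le CL^{-4}$ for $|k|>L^3$, and $\sum_kp(w_u,X^k_u)\le C$. The bracket is then $O(L^{-2})$. Writing $o(1)$ for terms that tend to $0$ in probability, we obtain
\begin{equation}\label{split}
F_t(ih)=-U-G-\Lambda_1+o(1)\,,
\end{equation}
where
\[
G=\sum_{|k|\le L^3}\int_{t_0}^{t-L}p(w_u,k)\,dB^k_u\,,\qquad
\Lambda_1=\sum_{|k|\le L^3}\int_{t-L}^tp(w_u,k)\,dB^k_u\,.
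\]
The variable $G$ is Gaussian, with variance at least $c\int_{t_0}^{t-L}du/\Im w_u\ge c\log L$.

\medskip
iii) \emph{The position of particle $0$.} The function $w\mapsto F_t(X^0_t+w)-\Re w$ is bounded and harmonic in the upper half-disc of radius $K/2$. It is $O_\prec(1)$ there by \eqref{rigid}. With high probability, its boundary value on the diameter is $\mathcal N^X(x)-x$ almost everywhere, where
\[
\mathcal N^X(x)=\#\{|k|\le K:X^k_t-X^0_t<x\}-K-1\,.
\]
Define $\mathcal N^Z$ in the same way from the $\zeta_k$. On the event \eqref{close}, $\int|\mathcal N^X-\mathcal N^Z|\,dx\le3K^{1/4}$.

The harmonic measure of the half-disc seen from $ih$ gives mass $O(h/K)$ to the arc. Its restriction $\nu$ to the diameter has density at most $1/(\pi h)$. Hence
\[
F_t(X^0_t+ih)=\Lambda_2+o(1)\,,\qquad\Lambda_2=\int\big(\mathcal N^Z(x)-x\big)\,\nu(dx)\,.
\]
On the other hand, \eqref{grad}, \eqref{meso} and $X^0_t\prec1$ give $F_t(X^0_t+ih)-F_t(ih)=X^0_t+O_\prec(1/h)$. Combining this with \eqref{close} and \eqref{split}, we find
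\begin{equation}\label{repr}
\max_{|k|\le K}\big|X^k_t-(\zeta_k+\Lambda_1+\Lambda_2+G+U)\big|=o(1)\,.
\end{equation}

\medskip
iv) \emph{Identification of the limit.} The variables $\zeta_k$, $\Lambda_1$, $\Lambda_2$ are functions of the noise on $[t-L,t]$. The variable $G$ is a function of the noise on $[t_0,t-L]$, and $U$ is $\F_{t_0}$-measurable. These three groups are independent. Since $|U|\le1$ and $\operatorname{Var}G\to\infty$, deleting $U$ changes the law of the approximating vector in \eqref{repr} by an amount that tends to $0$ in total variation. The particles with $|k|>K$ are at distance at least $K/2$ from the origin, with high probability. Therefore $\sum_k\delta_{X^k_t}$ converges in law if and only if
\[
\Xi_K=\sum_{|k|\le K}\delta_{\zeta_k+\Lambda_1+\Lambda_2+G}
\]
does, and the limits are the same.

The law of $\Xi_K$ depends only on $K$ and $\lambda$. Now take all the $x_k$ equal to $0$ in \eqref{dyson}, and $E=0$. Then $\omega=i\sqrt{\lambda tN}$, $\kappa=2$ and $t\rho^2=N/(\pi^2\lambda)$. For each large $K$, choose $N$ so that this last number lies in $[L^6,L^7]$. The preceding steps apply to these systems, so (a) shows that $\Xi_K$ converges to $\Sine_\beta$. This proves the theorem when $\kappa\ge\kappa_0$. As the sequence was arbitrary, the convergence as $t\rho^2\to\infty$ is uniform over all data with $\kappa\ge\kappa_0$.

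\medskip
v) \emph{Small $\kappa$: the shape of $\Phi_s$.} Write $z=bt(i+\zeta)$ with $|\zeta|<1$. Put $p_k=\lambda t/|X^k_0-\omega|^2$, so that $\sum_kp_k=1$, and let $\vartheta_k$ be the argument of $1/(X^k_0-\omega)$. Expanding the geometric series, we get
\[
\frac{\Phi_t(z)}{bt}=\zeta-\sum_{j\ge1}\zeta^j\sum_kp_k\,e^{i(j+1)\vartheta_k}\sin^{j-1}\vartheta_k\,.
\]
The coefficient of $\zeta$ is $\Phi_t'(\omega)=2\sum_kp_k\sin^2\vartheta_k-2i\sum_kp_k\sin\vartheta_k\cos\vartheta_k$. Both sums are thus at most $\kappa/2$ in absolute value. Since $e^{3i\vartheta}\sin\vartheta=\sin\vartheta\cos\vartheta+O(\sin^2\vartheta)$, all the coefficients are $O(\kappa)$. Hence $\Phi_t(z)=b\theta\Psi(\zeta)$, where $\Psi(0)=0$, $|\Psi'(0)|=1$, and the Taylor coefficients of $\Psi$ are bounded by an absolute constant. With $r=t-s$,
\begin{equation}\label{shape}
m_0(z)=\pi\big(i+\zeta-\kappa\Psi(\zeta)\big)\,,\qquad
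\Phi_s(z)=br\Big(i+\zeta+\frac st\,\frac\theta r\,\Psi(\zeta)\Big)\,.
\end{equation}
Fix an absolute constant $M$ such that $\Psi$, $\Psi'$ and $\Psi''$ are bounded by $M/10$ on $|\zeta|\le1/2$. By step iv) we may assume $\kappa\le1/M$. Then $s_1=t-M\theta$ is nonnegative. We shall restart the system at time $s_1$.

\medskip
vi) \emph{Small $\kappa$: reduction to the first case.} Let $e_s(\zeta)=m_s(\Phi_s(z))-m_0(z)$, let $\mathcal D=\{|\zeta|<1/8\}$, and define
\[
\sigma=s_1\wedge\inf\big\{s:\|re_s\|_{L^2(\mathcal D)}\ge\sqrt\theta\big\}\,.
\]
For $s\le\sigma$ we have $|e_s|\le C\sqrt\theta/r$ on $|\zeta|\le1/16$. The function $\zeta\mapsto m_s(\Phi_s(z))$ maps $|\zeta|<1/2$ into $\H$ and is close to $i\pi$ at $0$. So it is bounded on $|\zeta|\le1/3$. By Hadamard's three circles theorem, $|e_s|\le Cq$ on $|\zeta|\le1/4$, where $q=(\theta/r)^{a_0}$ and $a_0\in(0,1)$ is an absolute constant.

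Cauchy's estimates and \eqref{shape} now give, for $\zeta\in\mathcal D$, $w=\Phi_s(z)$ and $\eta=\Im w$,
\[
m_s'(w)=\frac{1+O(q)}{\lambda r}\,,\qquad\frac{\Im m_s(w)}\eta=\frac{1+O(q)}{\lambda r}\,,\qquad m_s''(w)=O(q/r^2)\,.
\]
Consequently
\[
\sum_k|X^k_s-w|^{-4}=\frac1{2\eta^2}\Big(\frac{\Im m_s(w)}\eta-\Re m_s'(w)\Big)=O(q/r^3)\,.
\]
By \eqref{itom}, up to time $\sigma$ the process $re_s(\zeta)$ has drift $O(q/r)(1+|re_s(\zeta)|)$, and its bracket grows at rate $O(q/r)$. It starts from $0$, and $\int_{M\theta}^\infty q\,dr/r\le C$. The inequalities of Gronwall and Doob yield $\E\sup_{s\le\sigma}|re_s(\zeta)|^2\le C$. Integrating over $\mathcal D$, we get $\P(\sigma<s_1)\le C/\theta$.

On $\{\sigma=s_1\}$, for $|\zeta|\le1/16$ and $w=\Phi_{s_1}(z)$,
\[
w-\lambda M\theta\,m_{s_1}(w)=\Phi_t(z)-\lambda M\theta\,e_{s_1}(\zeta)=b\theta\big(\Psi(\zeta)+O(\theta^{-1/2})\big)\,.
\]
By Rouch\'e's theorem this vanishes at some $\zeta=O(\theta^{-1/2})$. At that point $m_{s_1}(w)=i\pi+O(\theta^{-1/2})$. By \eqref{shape}, the derivative of the left side in $w$ has modulus at least $1/(2M)$ there, for $\theta$ large. So $0$ is a bulk point at time $M\theta$ for the system started from $X_{s_1}$, with density $1+O(\theta^{-1/2})$ and with $\kappa\ge1/(2M)$. We conclude by the Markov property and the uniform statement of step iv).
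\end{proof}

No shorter time is enough.

\begin{Th}\label{converse}
Fix $\lambda>0$. Consider any sequence of systems \eqref{dyson} with deterministic initial positions, and any numbers $t>0$, $\rho>0$ and $E$. If $\sum_k\delta_{\rho(X^k_t-E)}$ converges in law to $\Sine_\beta$, then $t\rho^2\to\infty$.
\end{Th}

\begin{proof}
We may take $\rho=1$ and $E=0$. Suppose that $t$ stays bounded along a subsequence. If $B$ is replaced by $B+\gamma$, with $\gamma$ in the Cameron--Martin space, the computation \eqref{energy} gives $d|\delta|^2/ds\le2|\delta||\dot\gamma|$. So $X_t$ moves by at most $\sqrt t\,\|\dot\gamma\|_{L^2}$ in Euclidean norm. By the Gaussian Poincar\'e inequality, $\operatorname{Var}X^k_t\le t$ for every $k$.

Let $\mathcal N(x)=\#\{k:X^k_t\le x\}$, and let $k(x)$ be an integer median of $\mathcal N(x)$. With the conventions $X^0=-\infty$ and $X^{N+1}=+\infty$, each of the events $\{X^{k(x)}_t\le x\}$ and $\{X^{k(x)+1}_t>x\}$ has probability at least $1/2$. By Chebyshev's inequality there is a constant $C$ such that, with probability at least $9/10$, both $X^{k(x)}_t\le x+C$ and $X^{k(x)+1}_t>x-C$. On this event
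\[
|\mathcal N(x)-k(x)|\le\mathcal N(x+C)-\mathcal N(x-C)\,.
\]
The limit is translation invariant. Hence there is $C'$, independent of $x$, such that far enough along the subsequence the right side is at most $C'$ with probability at least $9/10$.

Thus $\mathcal N(x)-\mathcal N(0)$ lies in a deterministic interval of length $4C'$ with probability at least $3/5$. The same is then true of the number of points of $\Sine_\beta$ in $(0,x]$, for every $x>0$. This contradicts (b).
\end{proof}

\section{Infinitely many particles, and a random matrix}

We give two consequences that rely on the absence of $N$ from the hypothesis of Theorem \ref{main}.

\begin{Cor}\label{infinite}
Fix $\lambda>0$. Let $(x_k)_{k\in\Z}$ be nondecreasing, with $x_k/k\to1$ as $|k|\to\infty$. Assume that $\sum_{1\le|x_k|<r}1/x_k$ converges as $r\to\infty$. Let $\Xi^r_t$ be the point process at time $t$ of the system \eqref{dyson} started from the $x_k$ in $(-r,r)$.

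Then $\Xi^r_t$ converges in law to $\Sine_\beta$ when $t\to\infty$ and $r/t\to\infty$. For fixed $t$, the processes $\Xi^r_t$ are tight as $r\to\infty$. If $\Xi_t$ is any of their limit points in law, then $\Xi_t$ converges to $\Sine_\beta$ as $t\to\infty$.
\end{Cor}

\begin{proof}
Let $t\to\infty$ and $r/t\to\infty$, and let $\zeta$ stay in a compact subset of $\H$. For large fixed $A$, the points with $|x_k|<At$ contribute $\int_{-A}^Ady/(y-\zeta)+o(1)$ to $m_0(t\zeta)$. The other points contribute
\[
\sum_{At\le|x_k|<r}\frac1{x_k}+O(1/A)=o(1)+O(1/A)\,.
\]
So $m_0(t\zeta)\to i\pi$ and $\Phi_t(t\zeta)/t\to\zeta-ib$, locally uniformly. By Hurwitz's theorem, $0$ is a bulk point with $\rho\to1$ and $\kappa\to1$. Theorem \ref{main} gives the first assertion.

Now fix $t$. For $K$ and $r/K$ large, the same computation gives $|m_0(iK)-i\pi|\le1$. By Proposition \ref{local} and \eqref{pick}, $\Im m_t(iK)\le C$ with probability tending to $1$ as $K\to\infty$, uniformly in such $r$. On this event there are at most $2CK$ particles in $[-K,K]$, which proves tightness. The last assertion follows from the first by a diagonal argument.
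\end{proof}

For $\beta\ge1$, Tsai constructed the unique strong solution of the infinite system in a class of regular configurations, and showed that it is the limit of these truncations (\cite{Ts}, Theorems 1.2 and 1.4). At unit spacing his initial data satisfy $x_k=k+O(|k|^{1-\varepsilon})$ for some $\varepsilon>0$. So all these solutions converge to $\Sine_\beta$. For $\beta<1$, the corollary concerns limit points of truncations, and we make no claim about their uniqueness.

\begin{Cor}
Let $x_1,\ldots,x_N$ be independent, with a common density $f$ that is positive and H\"older continuous near $E$. Let $H_N$ be an independent GOE matrix whose off-diagonal entries have variance $1/N$. If $\tau\to0$ and $N\tau\to\infty$, the eigenvalues $y_k$ of $\operatorname{diag}(x_1,\ldots,x_N)+\sqrt\tau\,H_N$ satisfy
\[
\sum_k\delta_{Nf(E)(y_k-E)}\to\Sine_1\quad\mbox{in law.}
\]
\end{Cor}

\begin{proof}
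Given the $x_k$, the eigenvalues have the law of $X_t$ with $\lambda=1/2$ and $t=2\tau/N$. For $\zeta\in\H$, the mean of $m_0(E+\tau\zeta)/N$ tends to a constant $\mu$ with $\Im\mu=\pi f(E)$. Its variance is $O(1/(N\tau))$.

By Vitali's theorem, every subsequence has a further subsequence along which, almost surely, $(\Phi_t(E+\tau\zeta)-E)/\tau\to\zeta-\mu$ locally uniformly. By Hurwitz's theorem, $E$ is then a bulk point with $\rho\sim Nf(E)$ and $\kappa\to1$. Hence $\theta\sim2N\tau f(E)^2\to\infty$, and Theorem \ref{main} applies conditionally on the $x_k$.
\end{proof}

This matrix is the real Rosenzweig--Porter model, for which the results of \cite{LSY} require $N\tau\ge N^\varepsilon$.

\end{document}
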